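# Approximation Algorithms for Drone Delivery Packing with Recharging on the Truck

Claude

*Autonomous unpublished manuscript*

## Abstract

In the drone-delivery packing problem, each of $n$ deliveries occupies a drone for a fixed time interval and consumes a known amount of energy. The goal is to serve all deliveries with the fewest drones. Jana and Mandal asked what can be achieved when drones recharge on the truck. We study this question over an arbitrarily long horizon, allowing any number of drones to charge at once. For every fixed $\varepsilon>0$ we give randomized algorithms with expected polynomial running time.

If every delivery consumes at least a fixed fraction of the battery, we use at most $(3/2+\varepsilon)OPT$ drones, under any charging law that meets three regularity conditions. We prove that beating $3/2$ is NP-hard in this setting. For arbitrary energy costs, we use at most $\min\{(3/2+\varepsilon)OPT+O(\log n),\,(2+\varepsilon)OPT+O(1)\}$ drones, provided the charging curve is concave, has a linear initial phase, and has a bounded ratio between its fastest and slowest rates. In both settings we also come within a factor $1+\varepsilon$ of the best fleet that keeps an $\varepsilon$ fraction of each battery in reserve.

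## 1 Introduction

A truck that carries delivery drones can also charge them. A drone that returns with a low battery can then wait on the truck and fly again later. This can reduce the fleet considerably, but it makes the smallest sufficient fleet harder to find.

*Challenges:* Without recharging, a drone is a bin and only its total consumption matters. With recharging, the energy available for a delivery depends on the drone's whole past, through a curve that need not be linear. Rounding battery levels is unsafe, because a good schedule may run a battery down to exactly zero many times. Moreover, one drone can fly arbitrarily many deliveries, so rounding errors must not accumulate over time.

*Drone-delivery packing problem:* Jana and Mandal [12] introduced this problem (DDP) for drones that never recharge, and gave a 3-approximation. They closed by asking for schedules with the fewest drones when the truck has a charging area. We call this problem DDP-R.

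**Contributions.** We consider two settings, defined in Section 2. In *Setting A* the charging law is any regular law, and each delivery consumes at least a fixed fraction of the battery. In *Setting B* the costs are arbitrary, and charging follows a linear or suitably concave curve whose power may vary over time. All algorithms are randomized and run in expected polynomial time for fixed parameters.

- In Setting A we give a $(3/2+\varepsilon)$-approximation (Theorem 2). No smaller ratio than $3/2$ is possible unless P = NP, even for linear charging and costs between a quarter and three quarters of the battery (Theorem 1).
- In Setting B we use at most $(3/2+\varepsilon)OPT+O(\log n)$ drones, and also at most $(2+\varepsilon)OPT+O(1)$ drones (Theorem 3). We do not obtain an absolute ratio of $3/2+\varepsilon$ here.
- In both settings we use at most $(1+\varepsilon)OPT_\varepsilon$ drones, where $OPT_\varepsilon$ is the optimum for drones that keep an $\varepsilon$ fraction of the battery in reserve (Theorem 4).

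The main idea is an *escort*: an extra drone that follows a route of a fractional solution but skips an expensive delivery. The energy it saves pays for rounding its battery level to a grid of constant size. It then becomes interchangeable with other drones at that level. Correlated sampling keeps two consecutive expensive deliveries of a route together at least half of the time, so half an escort per route is enough. The same sampling covers about half of the cheap deliveries, and the escorts carry the rest.

**Related Work.** DDP is bin packing with an interval conflict graph, for which *Epstein and Levin* [7] gave a $7/3$-approximation. *Doron-Arad and Shachnai* [6] treat other conflict graphs, and *Betti Sorbelli et al.* [2] maximize the reward of a fixed drone fleet. None of these models has recharging.

The closest work is by *Jana and Mandal* [13], who place battery stations along the truck's route. They obtain ratio $4+\psi$ in general and $3+\psi$ for swapping stations, where $\psi\le1$ depends on the spread of the costs. When costs are at least a fixed fraction of the battery, Theorem 2 lowers these ratios to $3/2+\varepsilon$ for swapping stations and for charging stations that satisfy (L1) and (L2) below.

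*Daknama and Kraus* [5] give a heuristic for routing with charging on the truck. Electric vehicle scheduling is studied mainly through mathematical programming [19, 20]. In a more general network model, *Löbel et al.* [16] show that errors in the charging curve can change the fleet size by an unbounded factor. We know of no earlier approximation guarantee for recharging throughout the truck's journey.

We borrow the configuration LP [14], the shifting technique [11], and correlated rounding by exponential clocks [4, 15].

**Roadmap.** Section 2 defines the model. Section 3 proves the lower bound and sets up the linear program. Section 4 presents the algorithms, and Section 5 concludes.

## 2 Model and Preliminaries

**Model:** We scale the battery capacity to $1$. Delivery $j$ has an interval $I_j=[l_j,r_j]$ and a cost $c_j\in(0,1]$. Its drone launches at $l_j$, pays $c_j$, and lands on the truck at $r_j$. The level at a launch instant means the level before paying. We assume that all endpoints are distinct; ties can be separated, launches first, with no charging in between. All drones start full.

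A drone that has level $b$ at time $s$ and stays on the truck until time $t$ reaches level $\varphi_{s,t}(b)$. We call $\varphi$ a *regular law* with parameter $\kappa\ge2$ if the following hold.

- **(L1)** $b\le\varphi_{s,t}(b)\le1$, and $0\le\varphi_{s,t}(b')-\varphi_{s,t}(b)\le b'-b$ for $b\le b'$.
- **(L2)** $\varphi_{s,u}(b)\ge\varphi_{t,u}(\varphi_{s,t}(b))$ for $s\le t\le u$.
- **(L3)** Time is divided into polynomially many given intervals, called *rounds*. If the rounds of $s$ and $t$ differ by at least $2$, then $\varphi_{s,t}\equiv1$. The deliveries that one drone can launch within one round cost at most $1+\kappa$ in total.

Battery swaps of fixed duration give a regular law. So do the swapping stations of [13], with a round ending at each station.

A *standard law* is given by a continuous nondecreasing *clock* $R(t)$ and a nonincreasing rate $f:[0,1)\to[1/\kappa,1]$ with $f=1$ on $[0,1/\kappa]$. On the truck, the level obeys $db=f(b)\,dR$ until it reaches $1$. Linear charging is the case $f\equiv1$, and DDP is the case of a constant clock.

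A standard law is regular, with a new round starting whenever $R$ has advanced by $\kappa$. Capping the advance between consecutive endpoints at $\kappa$ does not affect feasibility and leaves $O(n)$ rounds. In running times, evaluating the law or the time at which it reaches a given level counts as one step.

A set of deliveries is *feasible* if its intervals are disjoint and one drone can fly it without its level becoming negative. By (L1) and (L2), subsets of feasible sets are feasible.

**Definition 1 (DDP-R).** Partition the deliveries into the minimum number $OPT$ of feasible sets. We write $OPT_\varepsilon$ for the minimum when no level may fall below $\varepsilon$, and use it only when all $c_j\le1-\varepsilon$.

Throughout, $\kappa$ is fixed. In **Setting A** the law is regular and all $c_j\ge\delta$ for a fixed $\delta>0$. In **Setting B** the law is standard and the costs are arbitrary.

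**Tools.** We use four known results.

- *Balanced colouring* [1]. For any $g$, a family of intervals can be $g$-coloured in polynomial time so that, at every point, the counts of any two colours differ by at most one.
- *McDiarmid's inequality* [17]. If $Z$ depends on $M$ independent variables, each affecting it by at most $c$, then $\Pr[|Z-\mathbb EZ|\ge t]\le2e^{-2t^2/(Mc^2)}$.
- *Local lemma* [18]. Let bad events be determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $d$ others, where $ep(d+1)\le1$. Then resampling avoids them all, in an expected number of steps linear in the number of events.
- *Haxell's theorem* [10]. Given disjoint vertex sets of size at least $2d$ in a graph of maximum degree at most $d$, some independent set has a vertex in each of them.

## 3 Problem Hardness

**Theorem 1.** *It is NP-hard to distinguish $OPT=2$ from $OPT\ge3$, even for linear charging at a constant rate and costs in $[1/4,3/4]$.*

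*Proof.* We reduce from Partition [8]. Scale the given numbers $s_1,\dots,s_m$ to have sum $1/2$, and let $R(t)=t$ and $f\equiv1$. For each $i\le m$, create two deliveries with interval $[i,i+3/4]$ and costs $1/4$ and $1/4+s_i$. Add two deliveries with interval $[m+1,m+7/4]$ and cost $3/4$.

With two drones, each takes one delivery of every pair and regains exactly $1/4$ between pairs. It therefore reaches each pair at level $1$ minus the sum of the numbers $s_i$ it has taken so far. Its schedule is feasible exactly when its final sum is at most $1/4$. So two drones suffice exactly when the numbers can be split evenly. ∎

### 3.1 LP Formulation

With a variable for each feasible set $S$, the configuration LP is
$$\min\sum_S x_S\quad\text{subject to}\quad\sum_{S\ni j}x_S\ge1\ \text{ for all } j,\qquad x\ge0 .$$

The *footprint* of a time interval $[s,t]$ consists of the rounds from that of $s$ to the one after that of $t$. The footprint of a schedule is that of its time span. By (L3), feasible sets with disjoint footprints can share a drone. The *load* of a weighted family of schedules is the largest total weight of members whose footprints contain a common round.

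Fix $\varepsilon\le1/10$ and put $L=\lceil1/\varepsilon\rceil$.

**Lemma 1.** *In polynomial time we can find feasible sets $P$, called routes, with weights $x_P>0$ such that:*

- **(R1)** *the routes containing any given delivery have total weight $1$;*
- **(R2)** *the load is at most $(1+4\varepsilon)OPT$;*
- **(R3)** *each route has landings in at most $L+1$ rounds, and each of its launches after the first is in the round of the preceding landing or in the next round.*

*The same holds with $OPT_\varepsilon$ for routes whose level never falls below $\varepsilon$.*

*Proof.* Separation for the dual LP asks for a feasible set of maximum profit. This has an FPTAS: round the profits as for knapsack, and store, for each last delivery and each total profit, the highest attainable level. This is correct by (L1), with or without a reserve. The ellipsoid method with approximate separation [9, 14] then gives a solution of polynomial support and value at most $(1+\varepsilon)OPT$. Splitting weights and deleting deliveries gives (R1).

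Replace each set $S$ by $L$ copies of weight $x_S/L$, and number consecutively the rounds in which $S$ has a landing. Cut copy $\nu$ after the first landing of each round whose number is $\nu$ modulo $L$. Also cut wherever a landing and the next launch are at least two rounds apart. The parts are the routes, and they satisfy (R3).

Two consecutive parts can both have round $v$ in their footprints only if a cut of the first kind, in round $v-1$ or $v$, separates them. Each round has such a cut in at most one copy of $S$. Hence the load is at most $(1+2/L)\sum_Sx_S$. ∎

## 4 Approximation Algorithms

Each algorithm turns the routes into a *plan*, which is a fractional solution with levels on a grid, and then rounds the plan.

**Sizes.** In Setting A, the *size* of delivery $j$ is $p_j=c_j$. In Setting B, put
$$p_j=c_j+R(r_j)-R(l_j),\qquad\theta=\frac1{2\kappa},\qquad\delta=\frac{\theta}{4(L+2)} .$$
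A delivery is an *anchor* if $p_j\ge\delta$, and *minor* otherwise. Setting A has no minor deliveries. Constants in $O(\cdot)$ depend only on $\varepsilon,\kappa,\delta$.

Let $k$ be any number that is at least the load of the routes. The deliveries of a route that land in one round are, except for the first, also launched in that round. Apart from the first, their total size is therefore at most $1+2\kappa$. A minor delivery meets at most two rounds. Together with (R1) and (R3), this gives two facts.

- **(F1)** A route has at most $N_0=O(1)$ anchors, and its minor deliveries have total size $O(1)$. Any stretch of a route in which it flies no anchor meets $O(1)$ rounds.
- **(F2)** At most $k$ deliveries are in flight at any instant. A round contains endpoints of $O(k)$ anchors, and the minor deliveries launched in it have total size $O(k)$.

**Constants.** Put
$$N=3N_0+1,\qquad\eta=\min\Big\{\frac{\delta}{4\kappa},\frac{\varepsilon}{3N}\Big\},\qquad\Gamma=\frac{\eta}{10},\qquad\beta=\frac{\varepsilon\Gamma}{3N}.$$
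The grid width $h\le\beta$ is the reciprocal of an integer and is fixed in Section 4.2. We write $\lfloor b\rfloor_h$ and $\lceil b\rceil_h$ for rounding to multiples of $h$.

### 4.1 Constructing the Plans

A *leg* consists of a time interval $[s,t]$ with $s<t$, a set of disjoint deliveries inside it, and an *entry level* and an *exit level* on the grid. We require that a drone on the truck at time $s$ with at least the entry level can fly these deliveries and has at least the exit level at time $t$. We use three kinds of legs.

- An *anchor leg* contains exactly one anchor.
- An *empty leg* contains no delivery.
- A *shuttle leg* occurs only in Setting B and contains only minor deliveries. It also has slack: a drone that starts at the entry level never falls below $\eta$, and ends at least $\eta$ above the exit level.

An *itinerary* is a sequence of legs on consecutive intervals. A junction between two legs is *open* if the first leg's exit level equals the second leg's entry level. A *plan* is a weighted family of itineraries.

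Fix a route $P$ with anchors $a_1,\dots,a_m$. Let $b(t)$ be the level of a drone that flies $P$ from a full battery, and let $\tau_0$ be the first launch of $P$.

In Setting A, put $\tau_i=r_{a_i}$. In Setting B, let $\tau_i$ be the first instant from $r_{a_i}$ onward at which $b\ge\theta$, the next anchor launches, or $P$ ends. In both cases the drone is on the truck at $\tau_i$.

Let $E_i$ be the anchor leg on $[\tau_{i-1},\tau_i]$ that contains all deliveries of $P$ in this interval. Its entry level is $\lceil b(\tau_{i-1})\rceil_h$ and its exit level is $\lfloor b(\tau_i)\rfloor_h$. A drone that starts $E_i$ at its entry level stays at or above $b$. It can therefore continue with $E_{i+1},E_{i+2},\dots$ and meet all their exit levels. We call a junction between $E_i$ and $E_{i+1}$ *tied*.

An escort rounds in the opposite directions.

**Lemma 2.** *For each $i$ there is an escort $G_i$ on $[\tau_{i-1},\tau_i]$ with entry level $\lfloor b(\tau_{i-1})\rfloor_h$ and exit level $\lceil b(\tau_i)\rceil_h$. It consists of at most three empty or shuttle legs with open junctions. If $P$ continues after $\tau_m$, there is a shuttle leg on the remaining time, the tail, with entry level $\lfloor b(\tau_m)\rfloor_h$ and exit level $0$.*

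*Each escort and the tail come in $L$ versions, and every minor delivery of $P$ in the corresponding interval lies in at least $L-1$ versions.*

*Proof.* Write $l,r$ for the endpoints of $a_i$. In Setting A, take one empty leg. By (L1) and (L2), it ends at level at least $b(l)-h\ge b(r)+\delta-h\ge\lceil b(r)\rceil_h$.

Now consider Setting B.

*Before the anchor, and the tail.* If such a stretch has positive length, it starts with $b\ge\theta$. Split its deliveries into consecutive *chunks* of total size in $[\delta,2\delta)$, allowing the last chunk to be smaller. Version $\nu$ omits the chunks numbered $\nu$ modulo $L$. Let $b'$ be the level of a drone that flies this version starting from $\lfloor b\rfloor_h$. By (L1), $b'\ge b-h$ throughout.

We claim that $b'\ge\delta/2$ throughout. Otherwise, let $t$ be the first launch that takes $b'$ below $\delta/2$, and let $t_0\le t$ be the last instant with $b'\ge\theta-h$. During $[t_0,t]$ the drone pays more than $\theta/2=2\delta(L+2)$. So this interval contains a whole omitted chunk of size at least $\delta$.

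After $t_0$, the drone charges at the maximum rate $1$ whenever it is on the truck. Hence $b'-b$ does not decrease, and it grows by $p_j$ over each omitted delivery $j$. After paying at $t$ we therefore have $b'\ge b-h+\delta\ge\delta/2$, a contradiction.

Since $\delta/2\ge\eta$, the tail is a shuttle leg. So is the stretch before the anchor, with exit level $\max\{0,\lfloor b(l)-h-\eta\rfloor_h\}$. Whether or not this stretch is present, the next leg has entry level at least $b(l)-\eta-2h$.

*During the anchor.* The escort takes an empty leg on $[l,r]$. It does not pay for the anchor, and it charges at rate at least $1/\kappa$ until it is full. It therefore reaches at least
$$\min\{1,\ b(r)+\delta/\kappa-\eta-2h\}\ \ge\ \min\{1,\ b(r)+2\eta\}.$$
If $\tau_i=r$, this supports the exit level $\lceil b(r)\rceil_h$.

*After the anchor.* If $\tau_i>r$, then $b\le\theta$ on $[r,\tau_i]$. The escort enters this stretch at level $\lfloor b(r)+2\eta\rfloor_h$ and flies all its deliveries. Both drones stay in the range where $f=1$, so the escort remains at least $2\eta-h\ge\eta+h$ above $b$. This is a shuttle leg with exit level $\lceil b(\tau_i)\rceil_h$. ∎

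We now define three plans by listing the itineraries of each route $P$.

- **Plan 1.** For each residue modulo $3$, take an itinerary of weight $x_P/2$ that uses $G_i$ when $i$ has this residue and $E_i$ otherwise. Add an itinerary of weight $x_P/(L-1)$ that uses every $G_i$.
- **Plan 2.** Do the same with the two residues modulo $2$, giving each weight $x_P$. The all-escort itinerary is unchanged.
- **Plan 3.** Use routes that keep the reserve $\varepsilon$, and take one itinerary of weight $x_P$. Each anchor forms a leg by itself. Each remaining stretch is a shuttle leg with all its deliveries, or an empty leg in Setting A. The first entry level is $1$. Each exit level is the level reached minus $\eta$, rounded down, and it is the next entry level.

In Plans 1 and 2, every itinerary ends with the tail, if there is one, and its weight is split evenly over the $L$ versions. When an escort is followed by another escort or by the tail, we lower its exit level to make the junction open.

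In Plan 3, each leg loses at most $2\eta$ against $b$, by (L1). The level thus stays at least $\varepsilon-2N\eta\ge\eta$, so all its legs meet their requirements.

Finally, in every plan, delete each empty leg whose ends are at least two rounds apart. This splits its itinerary into parts with disjoint footprints, so the load does not increase.

For a minor delivery $j$, let $\alpha_j\le1$ be the total weight of the anchor legs that contain it. Put $\pi_j=1-\alpha_j/2$ in Plan 1, and $\pi_j=1$ in Plans 2 and 3.

**Lemma 3.** *Plans 1, 2 and 3 have load at most $(3/2+2\varepsilon)k$, $(2+2\varepsilon)k$ and $k$, respectively. Moreover:*

1. *Each itinerary has at most $N$ legs.*
2. *For each route $P$ and anchor $a\in P$, there is one anchor leg $E(P,a)$, and its total weight is $x_P$.*
3. *In Plan 1, the junction between two consecutive anchor legs of $P$ is tied and has total weight $x_P/2$. All other junctions, in all plans, are open.*
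4. *Each minor delivery $j$ lies in shuttle legs of total weight at least $\pi_j$.*

*Proof.* The loads and statements 1–3 follow from the construction, since $1/(L-1)\le2\varepsilon$. For statement 4, consider Plan 1. If $j$ lies in an anchor leg of $P$, the escorts of $P$ carry it with weight at least
$$\Big(\frac12+\frac1{L-1}\Big)\Big(1-\frac1L\Big)x_P\ge\frac{x_P}2 .$$
If $j$ lies in the tail, it is carried with weight at least $x_P$. Summing over routes gives $\alpha_j/2+(1-\alpha_j)=\pi_j$. In Plan 2 the same calculation gives at least $x_P$ in both cases. Plan 3 omits no delivery. ∎

### 4.2 Rounding a Plan

**Algorithm 1: RoundPlan**

1. Cut the shuttle legs into pieces, and form cells, types and classes.
2. Give each minor delivery a class (Lemma 4).
3. Select one anchor leg for each anchor (Lemma 5).
4. Pack the leftover minor deliveries into rows (Lemma 6).
5. Link anchor legs, rows and empty legs into chains, and assign the chains to drones (Lemma 7).

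*Description of Algorithm 1:* We first define the objects of line 1.

**Pieces.** In a shuttle leg, each delivery of size at least $\beta$ forms a *solo piece* on its own interval. Cut the remaining stretches greedily, at instants when the drone is on the truck, as soon as cost paid plus clock elapsed reaches $\beta$. For each resulting *ordinary piece*, this sum is at most $2\beta$. By (F1), an itinerary has at most $N'=O(1)$ pieces, where $N'$ does not depend on $h$. Fix $h\le\beta/N'$.

**Cells.** The junctions and piece boundaries in a round have total weight $O(k)$. So we can split each round into $O(1)$ *cells*. Each cell is either a single instant or an open interval in which this weight is at most $\varepsilon hk$. A *port* is a pair consisting of a cell and a grid level. Each leg has an entry port and an exit port.

**Types.** The type of an empty leg is its pair of ports. The type of a shuttle leg records its ports, which pieces are solo, and the cell of each piece boundary. It also records the levels $\bar b_0,\bar b_1,\dots$ at these boundaries, rounded down, of a drone that starts at the entry level. Each such leg meets $O(1)$ rounds, so only $O(1)$ types meet any round.

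**Classes.** Consider a shuttle type whose legs have total weight $m$. Their $i$-th pieces form a *class* of weight $m$. The *window* of the class runs from the earliest start to the latest end of these pieces. Let $T$ be the advance of the clock over the window. For an ordinary class, put
$$z=\bar b_{i-1}-2\beta,\qquad\rho=f(z),\qquad w_j=c_j+\rho\,(R(r_j)-R(l_j)).$$
Here $0<z<1$, by the slack of a shuttle leg. For a solo class, put $w_j=\beta$. We call $w_j$ the *demand* of $j$ in the class. In both cases $w_j\le p_j$.

Let $W^*$ be the largest total demand of a piece of the class. During an ordinary piece the level is at least $z$, so the charging rate is at most $\rho$. For an ordinary class this gives
$$W^*\le2\beta\qquad\text{and}\qquad W^*\le\bar b_{i-1}-\bar b_i+\rho T+h. \tag{1}$$

Last, we choose a sufficiently small constant $\gamma>0$ and then a sufficiently large constant $k_0\ge1/\gamma$. The constants in $O(\gamma k)$ do not depend on $\gamma$. **For the rest of this subsection we assume $k\ge k_0$. For Plan 1 in Setting B we assume $k\ge k_0\log n$.**

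**Lemma 4.** *Each minor delivery can be assigned to a class that has a piece containing it, so that the following holds. For every class and every instant $t$, with sums over the deliveries assigned to the class,*
$$\sum_{j:\,t\in I_j}\pi_j\le m+O(\gamma k),\qquad\sum_j\pi_jw_j\le mW^*+O(\gamma k).$$

*Proof.* Among the pieces containing $j$, let $y_{jc}$ be the fraction of the weight that belongs to class $c$. By Lemma 3, $\pi_jy_{jc}$ is at most the weight of the class-$c$ pieces containing $j$. So the fractional assignment $y$ satisfies both inequalities without the error term.

A window meets $O(1)$ rounds. It therefore suffices to round $y$ with error $O(\gamma k)$ separately for the deliveries launched in each round. These deliveries involve $O(1)$ classes.

Let $g$ be a large constant. Give each $j$ a list of $g$ classes in which $c$ appears at most $\lceil gy_{jc}\rceil$ times. Group the deliveries by their list and by $\lfloor g\pi_j\rfloor$. Split the groups into blocks of total size at most $k/g+1$. By (F2), the number $K$ of blocks can be bounded independently of $k$.

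In each block, take a balanced $g$-colouring and map the colours to list positions by an independent, uniformly random cyclic shift. For every outcome, the first sum for class $c$ is at most
$$\sum_{j:\,t\in I_j}(\pi_j+1/g)(y_{jc}+1/g)+gK\ \le\ \sum_{j:\,t\in I_j}\pi_jy_{jc}+3k/g+gK,$$
where $j$ now ranges over all minor deliveries launched in the round.

The second sum has mean at most its fractional value plus $O(k/g)$. Its variance is $O(k(k/g+1))$. Choose $g$ large in terms of $\gamma$, and then $k_0$ large. By Chebyshev's inequality, all errors are at most $2\gamma k$ with probability at least $1/2$. Repeat until this happens. ∎

For line 3, each route $P$ draws an independent exponential variable $X_P$ of rate $x_P$. The *label* of an anchor $a$ is the route containing $a$ with the smallest $X_P$. We *select* the leg $E(P,a)$ of that route. In Plan 1, a minor delivery is *leftover* if no selected leg contains it. In Plans 2 and 3, every minor delivery is leftover.

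**Lemma 5.** *We can find labels with the following properties, for some $C=O(1)$.*

1. *The number of selected legs with a given round in their footprint, with a given entry port, or with a given exit port is within $\gamma k$ of the corresponding weight of anchor legs in the plan.*
2. *If the tied junctions with a given exit port and entry port have total weight $u$, then at least $u-\gamma k$ of them have both legs selected.*
3. *In each class, at most $m+C\gamma k$ leftover deliveries are in flight at any instant, and the total leftover demand is at most $mW^*+C\gamma k$.*

*Proof.* *Expectations.* In any family of routes of total weight $\Lambda$, a member $P$ has the smallest variable with probability $x_P/\Lambda$. By (R1), $E(P,a)$ is selected with probability $x_P$. The routes containing one of two given anchors weigh at most $2$. So both legs at a tied junction of $P$ are selected with probability at least $x_P/2$.

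Now let $j$ be minor, and let $\mathcal P_j$ be the family of routes in which $j$ lies in an anchor leg. For $P\in\mathcal P_j$, let $a$ be the anchor of that leg. Consider the event that $X_P$ is smallest among $\mathcal P_j$ together with the routes containing $a$. It has probability at least $x_P/2$, and it puts $j$ in a selected leg. These events are disjoint for different $P$. Hence $j$ is leftover with probability at most $\pi_j$.

By Lemmas 3 and 4, it suffices to keep every quantity in the statement within $\gamma k$ of its mean. In Plans 2 and 3, statement 3 already follows from Lemma 4.

*Concentration.* Associate each quantity $Z$ with a round $v$: the given round, the round of the port, or the round in which the window starts. Let $A_v$ be the set of anchors with an endpoint within $D$ rounds of $v$, for a large enough $D=O(1)$.

By (F1), $Z$ depends only on the labels of $A_v$. Indeed, an anchor outside $A_v$ can contribute only to the footprint count, by being in flight throughout $v$, and then it contributes $1$ under every label. By (F2), $|A_v|\le C'k$ with $C'=O(1)$. By (F1), changing one label changes $Z$ by at most some $c=O(1)$.

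The routes meeting $A_v$ have total weight at most $C'k$. Their order by $X_P$ is distributed as the order of first appearance in a sequence of independent draws, made with probabilities proportional to $x_P$.

Stop this sequence after $\lceil\lambda C'k\rceil$ draws, and let $U$ count the anchors of $A_v$ that are still unlabelled. For a large constant $\lambda$,
$$\mathbb EU\le C'ke^{-\lambda}\le\gamma k/(4c).$$
Let $Z'$ be the value obtained by giving these anchors fixed default labels, so that $|Z-Z'|\le cU$.

Changing one draw affects at most $2N_0$ labels. By McDiarmid's inequality, both $|Z'-\mathbb EZ'|\le\gamma k/4$ and $U\le\gamma k/(2c)$ hold except with probability $4e^{-\sigma k}$, where $\sigma>0$ is a constant depending on $\gamma$. When both hold,
$$|Z-\mathbb EZ|\le cU+|Z'-\mathbb EZ'|+c\,\mathbb EU\le\gamma k .$$

*All rounds at once.* Call a round bad if one of its quantities deviates by more than $\gamma k$. A round has $O(1)$ quantities. The exception is Plan 1 in Setting B, where it has $O(n)$, because statement 3 must be checked at every launch instant.

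In a route, each anchor launches within $O(1)$ rounds of the previous anchor's landing. By (F1) and (F2), an anchor therefore shares a route with only $k^{O(1)}$ anchors. Each anchor belongs to $O(1)$ sets $A_v$. So each bad event shares variables with $k^{O(1)}$ others. Under our assumption on $k$, the local lemma applies. ∎

A *row* of a shuttle type is a sequence of legs, called *steps*, one on the window of each class of the type. Each step's exit level equals the next step's entry level, and the row has the entry and exit ports of the type. Consecutive windows may overlap within a cell; Lemma 7 repairs this.

**Lemma 6.** *The leftover deliveries in the classes of a shuttle type of weight $m$ can be placed in*
$$M=\lceil(1+\varepsilon/N)\,m+C\gamma k/h\rceil$$
*rows.*

*Proof.* *Bundles.* A solo class has at most $m+C\gamma k/\beta\le M$ leftover deliveries. Make each of them a *bundle*.

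In an ordinary class, partition the leftover deliveries into at most $m+C\gamma k$ sets of disjoint intervals. Split each set greedily into bundles of demand at most $\Gamma$. All but the last bundle of each set have demand above $\Gamma-\beta\ge2\beta N/\varepsilon$. By (1), the number of bundles is at most
$$m+C\gamma k+\frac{\varepsilon\,(2\beta m+C\gamma k)}{2\beta N}\le M .$$
Pad every class with empty bundles to exactly $M$. The mean demand $\overline W$ of the bundles of an ordinary class is then at most $W^*+h$.

*Balancing.* Process the classes in order and give each row one bundle from each class. In an ordinary class, give larger demands to the rows whose accumulated ordinary demand is smaller. By induction, the accumulated demands of any two rows differ by at most $\Gamma$.

Write $W$ for the demand of a row's bundle. It follows that, over any run of consecutive steps of a row, the differences $W-\overline W$ of the ordinary steps sum to at most $2\Gamma$.

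*Levels.* Fix a row and put $e_0=\bar b_0$. Let $e_i$ be the level, rounded down, reached by flying the $i$-th bundle over its window from level $e_{i-1}$. Put $D_i=\bar b_i-e_i$. We bound $D_i$ and check feasibility by induction on $i$.

A solo delivery costs at most $\bar b_{i-1}-\bar b_i+h$, so a solo step has $D_i\le D_{i-1}+2h$.

Consider an ordinary step. If the level never exceeds $z$, the drone charges at rate at least $\rho$ and ends with at least $e_{i-1}+\rho T-W$. Otherwise it ends with at least $z-W$. Using (1) and $\bar b_i\le\bar b_{i-1}+2\beta+h$, we get
$$D_i\le\max\{\,4\beta+2h+\Gamma,\ \ D_{i-1}+(W-\overline W)+3h\,\}.$$
Unrolling these inequalities from $D_0=0$ gives
$$D_i\le4\beta+2h+3\Gamma+3N'h\le4\Gamma .$$

Every $\bar b_i$ is at least $\eta-h$, and $\eta=10\Gamma$. So the level is at least $e_{i-1}-\Gamma>0$ during an ordinary step, and at least $\bar b_i-D_{i-1}-h>0$ during a solo step. The last $\bar b_i$ exceeds the type's exit level by at least $\eta-h$. Hence the last $e_i$ is at least that exit level, and we lower it to that level. ∎

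**Lemma 7.** *Algorithm 1 returns a feasible solution whose number of drones is at most the load of the plan plus $12\varepsilon k$.*

*Proof.* Take the selected anchor legs and the rows. For each empty type of weight $m$, also take $\lceil m\rceil$ copies of one leg of that type. These objects cover every delivery.

*Ties.* For each pair of ports whose tied junctions have weight $u$, join the two selected legs at as many of these junctions as possible, up to $\lfloor u\rfloor$. By Lemma 5, we make at least $u-O(\gamma k)$ such ties.

*Provisional links.* Consider a port whose open junctions have weight $u$. Our objects have at least as many exits at this port as the plan has weight, up to an error of $\gamma k$. Ties have used no more exits than their weight in the plan. So at least $u-\gamma k$ exits remain, and the same holds for entries.

Pair as many remaining exits with remaining entries as possible, up to $\lfloor u\rfloor$, and call the pairs *provisional links*. Consecutive steps of a row also form provisional links. A cell that is not a single instant contains at most
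$$(1+\varepsilon)\varepsilon hk+O(\gamma k)\le2\varepsilon hk$$
provisional links. Put $d=\lfloor2\varepsilon hk\rfloor$.

*Actual links.* Keep every provisional link whose cell is a single instant. For each round and each level, list the other provisional links in the order of their cells. Join the exit of the $i$-th to the entry of the $(i+d)$-th. That entry lies in a later cell and has the same level, so a drone can wait for it on the truck. We lose at most $(1/h+1)d\le4\varepsilon k$ links per round.

The legs and steps now form *chains*. Each chain is feasible for a drone that starts full. All links and ties lie within single rounds.

*Counting.* Fix a round $v$. In a chain, the legs with $v$ in their footprint are consecutive. Two adjacent legs both have $v$ in their footprint exactly when they are joined in round $v-1$ or $v$. Therefore the number of chains with $v$ in their footprint equals
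$$\#\{\text{legs with } v \text{ in their footprint}\}-\#\{\text{links and ties in rounds } v-1 \text{ and } v\}.$$
The same identity holds, with weights, for the itineraries of the plan. It also holds for the steps of a row. So, before the loss of links, we may count each row as one leg.

We compare the two counts. The shuttle legs with $v$ in their footprint weigh at most $3Nk$. By Lemmas 5 and 6, our first term therefore exceeds that of the plan by at most $3\varepsilon k+O(\gamma k)$. Our second term, before the loss, is below that of the plan by at most $O(\gamma k)$. The loss in the two rounds is at most $8\varepsilon k$.

For small enough $\gamma$, the chains thus have load at most that of the plan plus $12\varepsilon k$. Footprints are intervals of rounds, so greedy colouring assigns the chains to this many drones. Finally, remove duplicate deliveries. ∎

**Lemma 8.** *For $k=O(n)$, constructing a plan and running Algorithm 1 take expected polynomial time.*

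*Proof.* There are polynomially many routes, each giving $O(1)$ legs and pieces. There are $O(1)$ types per round and $O(k)$ rows per type. Lemma 4 needs at most two trials per round in expectation. Lemma 5 needs an expected number of resamplings linear in the number of rounds. The remaining operations are sorting and interval colouring. ∎

### 4.3 Small Fleets and the Approximation Guarantees

Algorithm 1 needs $k\ge k_0$, so we treat small optima separately.

**Lemma 9.** *For every fixed $m$, the following can be done in polynomial time.*

1. *In Setting A, if $OPT\le m$, find a solution with $m+1$ drones.*
2. *In either setting, if $OPT_\varepsilon\le m$, find a solution with $m$ drones.*

*Proof.* For statement 1, a drone launches at most $q=\lceil(1+\kappa)/\delta\rceil$ deliveries per round. Take a solution with $m$ drones. Split each of its schedules into blocks of $6mq$ consecutive deliveries, followed by a shorter remainder.

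Join two deliveries if they launch in the same round or in adjacent rounds. This graph has maximum degree less than $3mq$. By Haxell's theorem, we can choose one delivery from each block so that any two chosen launches are at least two rounds apart.

Add one spare drone. At each chosen launch, the spare takes over the schedule, and the drone it replaces becomes the spare. By (L3), the new spare is full at the next chosen launch. Each drone now works in *shifts* of at most $12mq$ deliveries, and consecutive shifts of a drone are at least two rounds apart.

Dynamic programming finds such a solution. Process the deliveries in launch order, and store the current shift of each of the $m+1$ drones. A delivery may extend a shift if that shift stays feasible and within the size bound. It may also start a new shift on a drone that is unused or last landed at least two rounds earlier. There are $n^{O(m^2q)}$ states.

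For statement 2, store each drone's last delivery and its level at that landing, rounded down to a multiple of $\varepsilon/n$. By (L1), the accumulated error is at most $\varepsilon$. So every solution that keeps the reserve survives the rounding, and every solution found is feasible. There are $(n/\varepsilon)^{O(m)}$ states. ∎

In the following theorems, $\varepsilon>0$ is any fixed constant. The algorithms run in expected polynomial time, and the bounds on the number of drones always hold.

**Theorem 2.** *In Setting A, that is, for a regular law and costs at least a fixed $\delta>0$, there is an algorithm for DDP-R that uses at most $(3/2+\varepsilon)OPT$ drones. For $\delta\le1/4$, no deterministic polynomial-time algorithm has ratio below $3/2$ unless P = NP, and no randomized one does unless NP ⊆ BPP.*

*Proof.* First test whether one drone suffices. Then run Lemma 9(1) for every $m\le k_0/\varepsilon$. Also run Algorithm 1 on Plan 1, with $k$ equal to the larger of $k_0$ and the load of the routes. Return the best solution found.

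If $2\le OPT\le k_0/\varepsilon$, we use at most $OPT+1\le\frac32OPT$ drones. If $OPT>k_0/\varepsilon$, then $k\le(1+4\varepsilon)OPT$. By Lemmas 3 and 7, we use at most
$$(3/2+14\varepsilon)(1+4\varepsilon)OPT$$
drones. Rescaling $\varepsilon$ gives the upper bound. The lower bound follows from Theorem 1. ∎

**Theorem 3.** *In Setting B, that is, for a standard law and arbitrary costs, there is an algorithm for DDP-R that uses at most*
$$\min\{(3/2+\varepsilon)OPT+O(\log n),\ (2+\varepsilon)OPT+O(1)\}$$
*drones.*

*Proof.* Round Plan 1 with $k$ equal to the larger of $k_0\log n$ and the load of the routes. Round Plan 2 with $k$ equal to the larger of $k_0$ and that load. Return the better solution. The bounds follow from Lemmas 1, 3 and 7 after rescaling $\varepsilon$. ∎

**Theorem 4.** *In both Settings A and B, there is an algorithm for DDP-R that uses at most $(1+\varepsilon)OPT_\varepsilon$ drones. The solution it returns may use the whole battery.*

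*Proof.* If $OPT_\varepsilon\le k_0/\varepsilon$, Lemma 9(2) finds a solution with at most $OPT_\varepsilon$ drones. Otherwise, rounding Plan 3 gives at most $(1+12\varepsilon)(1+4\varepsilon)OPT_\varepsilon$ drones. Run both and return the better solution. We may rescale $\varepsilon$ downward, because a smaller reserve cannot increase the optimum. ∎

Both relaxations in Theorem 4 are needed. By Theorem 1, the reserve cannot be dropped. Nor can the factor $1+\varepsilon$ be replaced by $1$. With no charging, all costs equal to $6/25$ and $\varepsilon\le1/25$, a drone can fly up to four disjoint deliveries with or without the reserve. Partitioning an interval graph into the fewest independent sets of size at most four is NP-hard [3].

## 5 Conclusion

We have given approximation algorithms for drone-delivery packing with recharging on the truck. When every delivery consumes at least a fixed fraction of the battery, the approximation threshold is $3/2$ over the class of regular laws. For arbitrary costs and standard laws, we reach $3/2+\varepsilon$ up to an additive logarithmic term. In both settings, a small battery reserve makes a factor of $1+\varepsilon$ attainable. The constants in our algorithms are large, and we make no claim of practical efficiency.

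The logarithmic term arises only in Lemma 5, where the leftover minor deliveries must be controlled at every instant. Whether an absolute ratio of $3/2+\varepsilon$ is possible for arbitrary costs remains open. It is also open what can be achieved when the truck has only a limited number of chargers.
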